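# Full-Order Observers Can Lose a Factor of Order n Against Time-Discounted i-IOSS Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robustly stable observer yields an estimate of incremental input/output-to-state stability (i-IOSS) with the same rate and gains. We quantify the converse for linear discrete-time systems with at most $n$ states, Euclidean norms, and sum-based exponential estimates. Let $\lambda$ be the i-IOSS rate, and let the observer rate $\mu\ge\lambda$ exceed the modulus of every unobservable eigenvalue. For full-order observers that are differentiable at the origin, the signal gains must in the worst case be enlarged by a factor of order
$$\min\Big\{n,\sqrt{n\log\big(1+\tfrac1{n(1-\lambda/\mu)}\big)}\Big\}.$$
The Lyapunov bounds of Knüfer and Müller attain this order once their parameters are optimized. If $1-\lambda/\mu\le n^{-b}$ for an absolute constant $b$, examples with $\lambda$ close to one give the same order for arbitrary, even discontinuous, full-order observers. At equal rates the worst-case loss is therefore of order $n$, while full information estimation loses at most a factor of two.

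## I. INTRODUCTION

Incremental input/output-to-state stability is the standard detectability assumption in optimization-based state estimation. Sontag and Wang [2] showed that it is necessary for the existence of a robust full-order observer. Knüfer and Müller [1] extended this result to time-discounted estimates and to observers that accept a priori guesses of the disturbances. For linear systems, they also derived explicit i-IOSS bounds from an output injection and a Lyapunov matrix, and they expected these bounds to be fairly tight. Later work provides a converse Lyapunov theorem [3] and matrix inequalities for verifying i-IOSS [5]. It also shows that full information estimation recovers the i-IOSS gains up to constants [4], at the price of storing all past data. These results do not say which gains an observer can reach if its only memory is its estimate.

Several related comparisons are known. Ellipsoidal bounds on transient peaks are treated in [6], and a factor proportional to the system order relates the peak and RMS gains in [7]. The recent work [8] studies sharp ratios between quadratic Lyapunov bounds and the transient peak of a fixed matrix. In $\ell_1$ control, optimal linear state feedback may have to be dynamic [9], but static nonlinear feedback can match it [10]. A lower bound for Luenberger observers alone would thus leave open whether nonlinearity removes the loss.

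Our main result is that it does not, even if no regularity is required of the observer. Dimension counting cannot prove this, because a discontinuous map can store a data record in the digits of a real number. We use two features of the formulation in [1] instead. The a priori guesses allow us to erase any hidden memory, and time-discounting averages the remaining nonlinearity over all amplitudes.

Section II defines the loss. Section III bounds it from above by semidefinite duality and an argument in the spirit of [7], which provides the benchmark for our lower bounds. Section IV constructs a family of single-output systems. Section V uses this family to determine the order of the loss for differentiable observers, for every dimension and every ratio of rates. Section VI treats arbitrary observers when the two rates are equal or polynomially close.

## II. SETUP

Consider the linear system
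$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad y(t)=Cx(t)+Du(t)+Fv(t)\tag{1}$$
with $x(t)\in\mathbb R^{n_x}$. All spaces carry Euclidean norms, and $\|\cdot\|_F$ is the Frobenius norm. The letter $\sigma\in\mathcal S:=\{w,v,u,y\}$ denotes both a signal and its label.

**Definition 1 (Exponential i-IOSS).** System (1) is i-IOSS with rate $\lambda\in(0,1)$ and positive gains $c=(c_\sigma)_{\sigma\in\mathcal S}$ if there is a constant $c_x$ such that the difference of any two solutions satisfies, for all $t\in\mathbb N$,
$$\|x_\Delta(t)\|\le c_x\lambda^t\|x_\Delta(0)\|+\sum_{\tau=1}^t\lambda^{\tau-1}\sum_{\sigma\in\mathcal S}c_\sigma\|\sigma_\Delta(t-\tau)\|.\tag{2}$$

**Definition 2 (Full-Order Observer).** Let $g$ be an arbitrary map. The system
$$\tilde x(t+1)=g(\tilde x(t),\tilde u(t),\tilde w(t),\tilde v(t),\tilde y(t)),\qquad\tilde x(t)\in\mathbb R^{n_x},\tag{3}$$
is an observer with rate $\mu$ and gains $\tilde c$ if the differences $x_\Delta=x-\tilde x$ and $\sigma_\Delta=\sigma-\tilde\sigma$ satisfy (2) with $\mu$, $\tilde c$, and some constant $\tilde c_x$, for all solutions of (1) and all solutions of (3).

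This is the sum-based exponential case of the robustly globally asymptotically stable (RGAS) observer in [1, Definition 3 and Remark 5]. As in [1, Lemma 2], the estimate at $t=1$ with identical data gives
$$g(x,u,w,v,Cx+Du+Fv)=Ax+Bu+Ew.\tag{4}$$

Define
$$(B_w,D_w)=(E,0),\quad(B_v,D_v)=(0,F),\quad(B_u,D_u)=(B,D),\quad(B_y,D_y)=(0,-I).$$
Then (1) reads $x^+=Ax+\sum_\sigma B_\sigma\sigma$ and $0=Cx+\sum_\sigma D_\sigma\sigma$. With $G_\sigma:=B_\sigma+LD_\sigma$, the Luenberger observer $\tilde x^+=(A+LC)\tilde x+\sum_\sigma G_\sigma\tilde\sigma$ has the error dynamics
$$x_\Delta^+=(A+LC)x_\Delta+\sum_\sigma G_\sigma\sigma_\Delta.$$
The explicit bounds in [1, Theorem 6 and Corollary 7] both come from this recursion, so they are also error bounds for this observer. The Lyapunov function $\|P^{1/2}x_\Delta\|$ used there certifies rate $\mu$ and gains $\Gamma c$ if
$$P\succeq I,\qquad(A+LC)^\top P(A+LC)\preceq\mu^2P,\qquad G_\sigma^\top PG_\sigma\preceq\Gamma^2c_\sigma^2I\quad(\sigma\in\mathcal S).\tag{5}$$

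**Definition 3 (Loss Factors).** Fix $n\ge1$ and $r\in(0,1]$. An *instance* consists of rates $\lambda\le\mu<1$ with $\lambda/\mu=r$, gains $c$, and a system with $n_x\le n$ that is i-IOSS with rate $\lambda$ and gains $c$. Its unobservable eigenvalues must have modulus less than $\mu$, which is automatic for $r<1$. We take the infimum of all $\Gamma$ such that every instance admits

- a solution $(L,P)$ of (5), denoted $\Gamma_{\rm Lyap}(n,r)$;
- an observer with rate $\mu$ and gains $\Gamma c$ that is differentiable at the origin, denoted $\Gamma_{\rm diff}(n,r)$;
- any observer with rate $\mu$ and gains $\Gamma c$, denoted $\Gamma_{\rm any}(n,r)$.

We have $1\le\Gamma_{\rm any}\le\Gamma_{\rm diff}\le\Gamma_{\rm Lyap}$, where the first inequality follows from the system $x^+=w$. These factors will be compared with
$$\Psi(n,r):=\min\Big\{n,\sqrt{n\log\big(1+\tfrac1{n(1-r)}\big)}\Big\},\qquad\Psi(n,1):=n.$$

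*Remark 1.* Without the order restriction, the loss is at most two, by the argument of [4]. At time $t$, choose a solution of (1) that minimizes the right-hand side of (2), evaluated on its difference from the data $(\tilde x(0),\tilde u,\tilde w,\tilde v,\tilde y)$. The true solution is a candidate. By (2) and the triangle inequality, the endpoint of the minimizer is an estimate with rate $\lambda$ and gains $2c$.

*Remark 2.* The constant $\tilde c_x$ is left free, so the lower bounds allow any overshoot. If $E=I$, then (5) also gives $\tilde c_x\le\Gamma c_w$.

## III. ACHIEVABLE OBSERVER GAINS

If (5) has no solution, a separating functional can be turned into trajectories that violate (2). This leads to the following bound.

**Theorem 1.** For all $n\ge1$ and $r\in(0,1]$,
$$\Gamma_{\rm Lyap}(n,r)\le\Gamma_0:=\min\Big\{2n,\sqrt{5n\log\big(1+\tfrac1{n(1-r)}\big)}\Big\}\le\sqrt5\,\Psi(n,r).$$

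*Proof.* Replace $(A,C)$ by $(A/\mu,C/\mu)$. The substitution $x(t)\mapsto\mu^{-t}x(t)$, $\sigma(t)\mapsto\mu^{-t-1}\sigma(t)$ shows that (2) then holds with rate $r$. We need to solve (5) with $\mu=1$.

Fix $\Gamma>\Gamma_0$. Set $(B_0,D_0):=(A,C)$, $\Theta_0:=P$, and $\Theta_\sigma:=\Gamma^2c_\sigma^2I$. With the usual substitution $Y=PL$ [6], it suffices to solve
$$P-I\succ0,\qquad\begin{bmatrix}\Theta_j&(PB_j+YD_j)^\top\\PB_j+YD_j&P\end{bmatrix}\succ0,\quad j\in\{0\}\cup\mathcal S.$$
Suppose this is impossible. By separation, there are positive semidefinite multipliers, not all zero, whose total inner product with these matrices is nonpositive for all symmetric $P$ and all $Y$. Using generalized Schur complements, write them as
$$RR^\top\qquad\text{and}\qquad\begin{bmatrix}U_j\\-X_j\end{bmatrix}\begin{bmatrix}U_j\\-X_j\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&\Delta_j\end{bmatrix},$$
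with $R,U_j$ square and $\Delta_j\succeq0$.

Form the block rows $X=[X_j]$, $S=[B_jU_j]$, and $S'=[D_jU_j]$, and put $\kappa^2:=\sum_\sigma c_\sigma^2\|U_\sigma\|_F^2$. The coefficients of $Y$ and $P$ must vanish and the constant term must be nonpositive. Hence
$$S'X^\top=0,\qquad U_0U_0^\top+RR^\top+XX^\top+\sum_j\Delta_j=SX^\top+XS^\top,\qquad\Gamma\kappa\le\|R\|_F.\tag{6}$$
Let $\Pi$ be the orthogonal projector onto $\ker S'$ and let $K:=(S\Pi S^\top)^{1/2}$. Since $X=X\Pi$, completing the square in (6) gives $U_0U_0^\top+RR^\top\preceq K^2$.

Douglas' lemma [11] states that $M_1M_1^\top\preceq M_2M_2^\top$ implies $M_1=M_2W$ for a contraction $W$. Applying it twice gives contractions $[\beta,\delta]$ and $W=\Pi W$ such that
$$[U_0,R]=K[\beta,\delta],\qquad K=SW,\qquad S'W=0.$$
Denote the block rows of $W$ by $\alpha$ for $j=0$ and by $\gamma_\sigma$ otherwise. Stack the $\gamma_\sigma$ into $\gamma$ and set $\theta:=\beta\alpha$. Then
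$$K=AK\theta+\sum_\sigma B_\sigma U_\sigma\gamma_\sigma,\qquad0=CK\theta+\sum_\sigma D_\sigma U_\sigma\gamma_\sigma.\tag{7}$$
Moreover, $\theta^\top\theta+\gamma^\top\gamma\preceq I$ and $\theta\theta^\top+\delta\delta^\top\preceq I$. Telescoping yields
$$\sum_{t\ge0}(\gamma\theta^t)^\top\gamma\theta^t\preceq I_{n_x},\qquad\sum_{t\ge0}\theta^t\delta(\theta^t\delta)^\top\preceq I_{n_x}.\tag{8}$$

By (7), the columns of $x(t-\tau)=K\theta^\tau\delta$ and $\sigma(t-\tau)=U_\sigma\gamma_\sigma\theta^{\tau-1}\delta$ are solutions on $[0,t]$, and $x(t)=R$. Apply (2) to each column, use Minkowski's inequality, and let $t\to\infty$. The initial term vanishes by (8), so
$$\|R\|_F\le\sum_{t\ge0}r^th_t,\qquad h_t:=\sum_\sigma c_\sigma\|U_\sigma\gamma_\sigma\theta^t\delta\|_F\le\kappa\|\gamma\theta^t\delta\|_F.$$

From (8) we obtain
$$\sum_th_t\le2n\kappa,\qquad\sum_t(t+1)h_t^2\le n\kappa^2,\qquad\sum_th_t^2\le4\kappa^2.$$
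For the first bound, split $\theta^t=\theta^{\lfloor t/2\rfloor}\theta^{\lceil t/2\rceil}$ and apply Cauchy–Schwarz to even and odd $t$ separately, cf. [7]. For the second, note that $\sum_t(t+1)\|\gamma\theta^t\delta\|_F^2$ is the trace of the product of the two sums in (8). For the third, use $\sum_t\|U_\sigma\gamma_\sigma\theta^t\delta\|_F^2\le\|U_\sigma\|_F^2$ for each of the four signals.

For $r<1$, the Cauchy–Schwarz and Jensen inequalities now give
$$\Big(\sum_tr^th_t\Big)^2\le5n\kappa^2\sum_{t\ge0}\frac{r^t}{n+t+1}\le5n\kappa^2\sum_{k\ge1}(1-r)r^{k-1}\log\big(1+\tfrac kn\big)\le5n\kappa^2\log\big(1+\tfrac1{n(1-r)}\big).$$
Thus $\|R\|_F\le\Gamma_0\kappa$ for all $r\le1$, and (6) forces $\kappa=0$ and $R=0$.

By the assumption on unobservable eigenvalues, some $A+L_0C$ is Schur stable. Now (7) gives $K=(A+L_0C)^tK\theta^t\to0$, so $U_0=0$ and $S=0$. By (6), all multipliers vanish, which is a contradiction. ∎

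## IV. A FAMILY OF i-IOSS SYSTEMS

The examples consist of $d$ clusters of $m$ oscillators each. Every cluster has its own time scale, so an estimator with memory can read different clusters from different parts of the past. A full-order observer will be shown to need a correction of all clusters at once. Widely separated time scales are familiar from [7], and flat trigonometric sums have been used for lower bounds on matrix norms, e.g., in [13].

Let $d\ge1$ and let $m$ be a power of two. The Rudin–Shapiro polynomial $p$ of degree $2m-1$ has coefficients $\pm1$ and satisfies $|p|\le2\sqrt m$ on the unit circle [12]. After a change of sign if necessary, there is a set $\Lambda\subset\{0,\dots,2m-1\}$ of $m$ indices whose coefficients equal $+1$. For $k=1,\dots,d$, put
$$j_k:=64m(d+k-1),\qquad\mathcal J_k:=j_k+\Lambda,\qquad\mathcal J:=\bigcup_k\mathcal J_k\subset[64dm,128dm).$$

The remaining parameters are $\lambda\in(0,1)$, an integer $N\ge512dm$, and a positive multiple $T_0$ of $N$. Define
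$$T_k:=60^kT_0,\qquad\varepsilon_k:=3/T_k,\qquad\omega_j:=e^{2\pi\mathrm ij/N},\qquad a_j:=e^{\varepsilon_k}\omega_j\quad(j\in\mathcal J_k).$$
The state space is $\mathbb C^{\mathcal J}$, regarded as a real space of dimension $n_x=2dm$. The system is
$$(Ax)_j=\lambda a_jx_j,\qquad Cx=2\lambda\sum_k\varepsilon_k\operatorname{Re}\sum_{j\in\mathcal J_k}a_jx_j,\qquad E=I,\quad F=1,\quad B=D=0.\tag{9}$$
It is observable, because its eigenvalues are distinct and each appears in the output.

Let $|x|$ be the standard norm and let $\eta_{k,l}(x):=\sum_{i\in\Lambda}(\frac i{2m})^lx_{j_k+i}$, with $0^0=1$. We measure states and process disturbances by
$$\|x\|^2:=|x|^2+\Big|\sum_{j\in\mathcal J}x_j\Big|^2+\sum_{k=1}^d\sum_{l\ge0}2^{-l-1}|\eta_{k,l}(x)|^2.\tag{10}$$
This is the canonical Euclidean norm after a linear change of coordinates. It satisfies $|x|\le\|x\|\le n_x|x|$.

**Lemma 2.** System (9) with the norm (10) is i-IOSS with rate $\lambda$ and gains $c_y=c_v=6\sqrt m$, $c_w=9n_x$, and $c_u=1$.

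*Proof.* For a state $x$, define the $N$-periodic signals $y_k(\tau):=2\operatorname{Re}\sum_{j\in\mathcal J_k}\omega_j^{-\tau}x_j$. Let $M_k$ be the mean of $|y_k|$ over a period. Consider the seminorm
$$V(x):=\sum_{\tau\ge0}\Big|\sum_k\varepsilon_ke^{-\varepsilon_k\tau}y_k(\tau)\Big|\le3\sqrt{dm}\,|x|.$$
Shifting $\tau$ gives $V(Ax)=\lambda V(x)+|Cx|$. Therefore
$$V(x_\Delta^+)\le\lambda V(x_\Delta)+|y_\Delta|+|v_\Delta|+3\sqrt{dm}\,\|w_\Delta\|.$$
Since $18m\sqrt d\le9n_x$, it remains to show $\|x\|\le6\sqrt m\,V(x)$.

The weight $\varepsilon_ke^{-\varepsilon_k\tau}$ has integral one over $[0,\infty)$ and integral $e^{-1/20}-e^{-3}>0.9$ over the window $[T_{k-1},T_k)$. This window consists of full periods, and the weight varies by a factor of at most $e^{1/20}$ in each period. Hence the sum of $\varepsilon_ke^{-\varepsilon_k\tau}|y_k(\tau)|$ is at least $0.85M_k$ inside the window and at most $0.11M_k$ outside it. The windows are disjoint, so the triangle inequality gives $V(x)\ge\frac12\sum_kM_k$.

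Fourier inversion gives $|x_j|\le M_k$ for $j\in\mathcal J_k$. For $|\xi|=1$, it also gives
$$\sum_{i\in\Lambda}x_{j_k+i}\,\xi^i=\frac1N\sum_{\tau=0}^{N-1}y_k(\tau)\,\omega_{j_k}^\tau\,p(\xi e^{2\pi\mathrm i\tau/N}).$$
The polynomial on the left is thus bounded by $2\sqrt mM_k$ on the unit circle. By Bernstein's inequality, the operator $\xi\,\frac{d}{d\xi}$ increases this supremum norm by at most the degree. Applying it $l$ times yields $|\eta_{k,l}(x)|\le2\sqrt mM_k$. Inserting these bounds into (10), we obtain
$$\|x\|^2\le(m+4m+4m)\Big(\sum_kM_k\Big)^2\le36m\,V(x)^2.\qquad∎$$

## V. DIFFERENTIABLE OBSERVERS

To cover all ratios $r$, we must allow an observer to move eigenvalues further than their spacing. We therefore track only the product of the eigenvalues near each cluster.

**Proposition 3.** Consider (9) with $N=512dm$, $T_0=d^3N$, and any $\lambda\in(0,1)$. Every observer that is differentiable at the origin and has a rate $\mu\le\lambda e^{\varepsilon_d/8}$ satisfies
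$$\tilde c_y>\frac{dm}2=\frac{d\sqrt m}{12}\,c_y.$$

*Proof.* Put $f:=\partial_{\tilde y}g(0)$. By (4), $g(0)=0$ and $\partial_{\tilde x}g(0)=A-fC$. Comparing the observer with the zero solution and differentiating gives $\|f\|\le\tilde c_y$ and $\|(A-fC)^t\|\le\tilde c_x\mu^t$. Hence every eigenvalue $\nu$ of $(A-fC)/\lambda$ satisfies $|\nu|\le e^{\varepsilon_d/8}$. Suppose that $\|f\|\le dm/2$.

The determinant formula for rank-one perturbations gives
$$\frac{\det(\zeta I-(A-fC)/\lambda)}{\det(\zeta I-A/\lambda)}=1+\sum_{k=1}^d\big(\psi_k(\zeta)+\psi_{-k}(\zeta)\big),\qquad\psi_k(\zeta):=\varepsilon_k\sum_{j\in\mathcal J_k}\frac{a_jf_j}{\zeta-a_j},$$
where $\psi_{-k}(\zeta):=\overline{\psi_k(\bar\zeta)}$. The $2d$ centers $\omega_{j_k}$ and $\bar\omega_{j_k}$ have mutual distances of at least $2\varrho$, where $\varrho:=1/(4d)$.

We first bound $\psi_k$ away from its center. The function $\alpha_k(s):=\omega_{j_k}\exp(\varepsilon_k+4\pi\mathrm ims/N)$ takes the value $a_{j_k+i}$ at $s=i/(2m)$. For complex $|s|\le2$, its exponent has modulus at most $1/(16d)$, so $|\alpha_k(s)-\omega_{j_k}|\le\varrho/2$. If $|\zeta-\omega_{j_k}|\ge\varrho$, then $\alpha_k/(\zeta-\alpha_k)$ is analytic and bounded by $9d$ on $|s|\le2$. Its $l$-th Taylor coefficient is therefore bounded by $9d\,2^{-l}$. By (10) and Cauchy–Schwarz,
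$$|\psi_k(\zeta)|\le9d\,\varepsilon_k\sum_l2^{-l}|\eta_{k,l}(f)|\le18d\,\varepsilon_k\|f\|\le9d^2m\,\varepsilon_k.\tag{11}$$
Since $\varepsilon_1=1/(10240\,d^4m)$, the $2d$ bounds of this form add up to less than $1/(500d)$.

Fix $k$, let $\mathcal D$ be the closed disc of radius $\varrho$ around $\omega_{j_k}$, and let $R$ be the sum of all $\psi_l$ with $l\ne k$. Then $R$ is analytic on $\mathcal D$, and $1+R$ has no zero there. The function $H:=(1+R+\psi_k)/(1+R)$ has a single-valued logarithm on $\partial\mathcal D$, which satisfies
$$|\log H-\psi_k|=|\log(1+R+\psi_k)-\log(1+R)-\psi_k|\le\frac{|\psi_k|}{250d}.\tag{12}$$
By the argument principle, $(A-fC)/\lambda$ has exactly $m$ eigenvalues $\nu_i$ in $\mathcal D$. As $0\notin\mathcal D$, we can integrate $\log\zeta\cdot H'/H$ by parts to obtain
$$\sum_{i=1}^m\log|\nu_i|-m\varepsilon_k=-\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\log H(\zeta)\,\frac{d\zeta}\zeta.$$

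With $\psi_k$ in place of $\log H$, the normalized integral equals $\varepsilon_k\sum_{j\in\mathcal J_k}f_j$. By (11), (12), and $\varrho/(1-\varrho)\le1/(3d)$, this replacement causes an error of at most $0.012\,m\varepsilon_k$. Consequently,
$$\operatorname{Re}\sum_{j\in\mathcal J_k}f_j\ge m\big(1-\tfrac18-0.012\big)>\frac m2.$$
Summing over $k$ and using (10) gives $\|f\|>dm/2$, a contradiction. ∎

**Theorem 4.** There is an absolute constant $c_0>0$ such that, for all $n\ge1$ and $r\in(0,1]$,
$$c_0\Psi(n,r)\le\Gamma_{\rm diff}(n,r)\le\Gamma_{\rm Lyap}(n,r)\le\sqrt5\,\Psi(n,r).$$

*Proof.* Only the first inequality remains. Put $Z:=1/(1-r)\in(1,\infty]$, so that $\Psi\le\min\{n,\sqrt Z\}$. If $n=1$ or $Z<10^6$, the bound $\Gamma_{\rm diff}\ge1$ suffices.

Otherwise, $\log(1/r)\le2/Z$. Using $d^4\le5^d$, we see that Proposition 3 gives $\Gamma_{\rm diff}\ge d\sqrt m/12$ whenever $2dm\le n$ and $10^{6d}m\le Z$.

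If $Z<10^6n$, take $d=1$ and the largest power of two $m\le\min\{n/2,10^{-6}Z\}$. Then $m\ge10^{-6}Z/4$, which proves the claim. If $Z\ge10^6n$, take
$$d=\min\{\lfloor n/2\rfloor,\lfloor\log_{10^6}(Z/n)\rfloor\}$$
and the largest power of two $m\le n/(2d)$. Then $d\sqrt m\ge\frac12\sqrt{nd}$, which is at least an absolute multiple of $\Psi$. ∎

*Remark 3.* Theorem 4 describes the worst-case effect of giving up part of the rate. The loss has order $(1-r)^{-1/2}$ for $1-r\ge1/n$, order $\sqrt{n\log n}$ for $1-r=n^{-2}$, and order $n$ for $1-r\le e^{-n}$. In every regime, the direct summation in [1, Corollary 7] improves the worst case of the optimized Lyapunov bound by at most a constant factor.

## VI. GENERAL RGAS OBSERVERS

We now drop all regularity of $g$. Its derivative is replaced by a describing function, a classical tool of harmonic linearization [14]. No approximation is assumed: every deviation from the averaged dynamics is realized as a disturbance and charged to the observer estimate.

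**Proposition 5.** There is an absolute integer $b_0\ge1$ with the following property. Consider (9) with
$$Q:=n_x^{b_0},\qquad N=Q^3,\qquad T_0=Q^6,\qquad\lambda=\exp(-Q^{-5}),$$
and let $c$ be the gains of Lemma 2. If $\lambda\le\mu\le\lambda e^{\varepsilon_d/8}$, then no observer according to Definition 2 has rate $\mu$ and gains $\Gamma c$ with $\Gamma\le d\sqrt m/24$.

*Proof.* Suppose such an observer exists. Then $\tilde c_y\le dm/4$.

We write $O^*(a)$ for a quantity whose norm is at most $a$ times a fixed power of $n_x$. The exponent is absolute and does not depend on $b_0$. Since $n_x\ge2$, every term $O^*(1/Q)$ is as small as we wish for large $b_0$. The norms $|\cdot|$ and $\|\cdot\|$ are interchangeable in this notation, and
$$\tilde c_w=O^*(1),\quad A=I+O^*(1/N),\quad A^t=O^*(1)\ \ (0\le t\le N),\quad C=O^*(\varepsilon_1),\quad\varepsilon_1N\le Q^{-3}.$$

*Step 1: Erasing the memory.* For $s\in\mathbb R$, define a *block* of $Q$ steps as follows. Start at $\tilde x=0$ and keep $\tilde u=0$ and $\tilde v=0$. During the first $Q-1$ steps, apply $\tilde w=0$ and $\tilde y=C\tilde x+s$. Denote the resulting observer states by $\xi_0,\dots,\xi_{Q-1}$. They depend only on $s$. In the last step, apply
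$$\tilde y=C\xi_{Q-1},\qquad\tilde w=-A\xi_{Q-1}.$$
By (4), the observer returns exactly to $\tilde x=0$.

Comparing the first $Q-1$ steps with the zero solution gives
$$\max_i\|\xi_i\|\le\tilde c_yQ\big(|s|+\|C\|\max_i\|\xi_i\|\big).$$
Hence $\|\xi_i\|\le(1+O^*(1/Q))\,\tilde c_yQ|s|$. For large $b_0$, the map $\varphi(s):=A\xi_{Q-1}/Q$ therefore satisfies
$$\|\varphi(s)\|\le\frac{dm}3|s|.\tag{13}$$
If the plant is driven by $w=\tilde w$, $u=0$, and $v=0$, the block moves its state from $x$ to $A^Qx-Q\varphi(s)$. The reset contributes nothing to $w-\tilde w$.

*Step 2: The describing function.* Let $q(\vartheta):=\lfloor Q\cos\vartheta\rfloor/Q$. For $a>0$, define
$$f(a):=\frac1{\pi a}\int_0^{2\pi}\varphi(a\,q(\vartheta))\cos\vartheta\,d\vartheta\in\mathbb C^{\mathcal J}.$$
The integral exists for arbitrary $\varphi$, because $q$ is a step function. By (13) and $|q|\le1$, we have $\|f(a)\|\le\frac4{3\pi}dm\le dm/2$. By (10), the mean of $\operatorname{Re}f_j(a)$ over the $dm$ indices $j\in\mathcal J$ is thus at most $1/2$, for every $a$.

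Put $a^{(i)}:=e^{-i/Q}$ for $i\in\mathbb N$. By the pigeonhole principle, there is one index $j\in\mathcal J$ such that
$$\frac1M\sum_{i=0}^{M-1}\big(1-\operatorname{Re}f_j(a^{(i)})\big)\ge\frac12\qquad\text{for infinitely many }M.\tag{14}$$
Fix this $j$. Let $\varepsilon$ be the value $\varepsilon_k$ of its cluster, and let $e_j$ be its standard basis vector.

*Step 3: One period.* Suppose that $\tilde x(0)=0$ and $x(0)=ze_j$, where $z=|z|e^{\mathrm i\alpha}$ and $0<2\varepsilon|z|\le1$. Choose the grid value $a=a^{(i)}$ with $2\varepsilon|z|\in(ae^{-1/Q},a]$. Run $N/Q$ blocks with $w=\tilde w$, $u=0$, and $v=0$. In the block that starts at time $t$, use
$$s_t:=a\,q(\alpha+2\pi jt/N).$$

By Step 1, $x(\tau)=A^\tau x(0)+O^*(Na)$ and $\tilde x(\tau)=O^*(Qa)$ throughout the period. If $\tau$ lies in the block that starts at $t$, then
$$CA^\tau x(0)=2\varepsilon|z|(\lambda e^\varepsilon)^{\tau+1}\cos\big(\alpha+2\pi j(\tau+1)/N\big)=s_t+O^*(a/Q).$$
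Since $N\|C\|=O^*(Q^{-3})$, it follows that $y-\tilde y=O^*(a/Q)$, except at the $N/Q$ reset steps, where $y-\tilde y=O^*(a)$. Hence
$$\sum_{\tau=0}^{N-1}|y(\tau)-\tilde y(\tau)|=O^*(Na/Q)=O^*(\varepsilon N|z|/Q).\tag{15}$$

The final state is $x(N)=A^Nx(0)-Q\sum_tA^{N-t-Q}\varphi(s_t)$, where $t$ runs over the block starts. On coordinate $l$, the matrix $A^{N-t-Q}$ acts as $\lambda^N\omega_l^{-t}(1+O^*(1/Q))$. The function
$$\vartheta\mapsto e^{-\mathrm il\vartheta}\varphi_l(a\,q(\alpha+j\vartheta))$$
has total variation $O^*(Qa)$ on $[0,2\pi]$, because $q$ has $O(Q)$ jumps per cycle. The block starts sample it with mesh $2\pi Q^{-2}$. The error of a Riemann sum is at most the mesh times the variation, so
$$\frac QN\sum_t\omega_l^{-t}\varphi_l(s_t)=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm il\vartheta}\varphi_l(a\,q(\alpha+j\vartheta))\,d\vartheta+O^*(a/Q).$$

The integral vanishes unless $l$ is a multiple of $j$. As $\mathcal J\subset[64dm,128dm)$, this leaves only $l=j$. In that case, since $q$ is even, the normalized integral equals
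$$\tfrac12ae^{\mathrm i\alpha}f_j(a)=\varepsilon zf_j(a)+O^*(a/Q).$$
Using $\varepsilon N\le Q^{-3}$ to absorb second-order terms, we obtain
$$x(N)=z^+e_j+O^*(\varepsilon N|z|/Q),\qquad z^+:=z\,\lambda^N\exp\big(\varepsilon N(1-f_j(a))\big).\tag{16}$$

Now subtract the remainder in (16) from the true disturbance $w(N-1)$. This changes neither the observer trajectory nor (15). The period then ends with exactly $x(N)=z^+e_j$ and $\tilde x(N)=0$. The total mismatch in $w$ and $y$ is $O^*(\varepsilon N|z|/Q)$.

*Step 4: Averaging over amplitudes.* By (16), one period decreases $\log|z|$ by $Q^{-2}(1+O^*(1/Q))>0$. We can therefore start at $z_0=1/(2\varepsilon)$ and repeat Step 3 forever, obtaining states $x(kN)=z_ke_j$. The grid has logarithmic spacing $1/Q$, so every value $a^{(i)}$ is used in $Q+O^*(1)$ consecutive periods.

Take $M$ as in (14), and let $k=M(Q+O^*(1))$ be the number of periods that use $a^{(0)},\dots,a^{(M-1)}$. For large $b_0$, (14) and (16) give
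$$\log\frac{|z_k|}{\lambda^{kN}|z_0|}=\varepsilon N\sum_{i=0}^{M-1}(Q+O^*(1))\big(1-\operatorname{Re}f_j(a^{(i)})\big)\ge\frac{k\varepsilon N}3.$$
Put $\beta_k:=\mu^{-kN}|z_k|$. Since $\mu\le\lambda e^{\varepsilon/8}$,
$$\beta_k\ge|z_0|\,e^{5k\varepsilon N/24}\qquad\text{for infinitely many }k.\tag{17}$$

On the other hand, apply the observer estimate at time $kN$, where the error is $z_ke_j$. With the mismatch bound of Step 3 and $\mu^{-N}\le e$, it gives
$$\beta_k\le\tilde c_x\|z_0e_j\|+O^*(\varepsilon N/Q)\sum_{i<k}\beta_i.$$
For large $b_0$, the coefficient of the sum is at most $\varepsilon N/8$. The discrete Gronwall inequality yields $\beta_k\le\tilde c_x\|z_0e_j\|\,e^{k\varepsilon N/8}$, which contradicts (17). ∎

**Theorem 6.** There are absolute constants $b,c_1>0$ such that
$$c_1\Psi(n,r)\le\Gamma_{\rm any}(n,r)\le\sqrt5\,\Psi(n,r)\qquad\text{whenever }1-r\le n^{-b}.$$
At equal rates, $\frac1{24}\lfloor n/2\rfloor\le\Gamma_{\rm any}(n,1)\le2n$ for all $n$.

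*Proof.* The upper bounds follow from Theorem 1, and the case $n=1$ follows from $\Gamma_{\rm any}\ge1$. Let $n\ge2$, $b:=12b_0+6$, and $Z:=1/(1-r)\ge n^b$. Choose
$$d=\min\{\lfloor n/2\rfloor,\lfloor\log_{60}\sqrt Z\rfloor\}\ge1$$
and the largest power of two $m\le n/(2d)$.

Then $Z\ge60^dn^{6b_0+3}$, so the parameters of Proposition 5 satisfy $\log(1/r)\le2/Z\le\varepsilon_d/8<Q^{-5}$. Thus $\mu=\lambda/r$ is less than one and lies in the range of that proposition. It follows that
$$\Gamma_{\rm any}(n,r)\ge\frac{d\sqrt m}{24}\ge\frac{\sqrt{nd}}{48}.$$
This proves the lower bound, because $\Psi^2\le n\min\{n,\log(1+Z)\}$ is at most an absolute multiple of $nd$. For $r=1$, the choice is $d=\lfloor n/2\rfloor$ and $m=1$. ∎

*Remark 4.* The a priori guess $\tilde w$ is used only for the reset in Step 1. If (9) is given the input matrix $B=I$, with $c_u=c_w$, the reset can be carried out with $u=\tilde u$ instead. For this fully actuated plant, the lower bound also applies to observers without a priori guesses.

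## VII. CONCLUSIONS

For linear systems with Euclidean norms and sum-based exponential estimates, the optimized Lyapunov bounds of [1] exceed the i-IOSS gains by a factor of order $\Psi(n,\lambda/\mu)$ in the worst case, provided $\mu$ exceeds the moduli of the unobservable eigenvalues. No full-order observer that is differentiable at the origin improves this order. For $1-\lambda/\mu\le n^{-b}$, with the worst case also taken over $\lambda$, no full-order observer of any kind improves it. The necessity result [1, Proposition 3] therefore has no converse with the same rate and dimension-independent gains, even for linear systems with one output.

The exact order of $\Gamma_{\rm any}$ for $1-\lambda/\mu>n^{-b}$ is not determined here, and neither is the loss for max-based estimates.
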